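# Exact data augmentation with uniformly bounded missing information for scalar diffusions with bounded drift

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how little missing information an exact, finite dimensional data augmentation can carry, for a scalar diffusion with unit diffusion coefficient observed at regular times. In periodic drift models with $q$ harmonics, any scheme that imputes a Brownian bridge skeleton of $K$ points per observation on average has, in some direction, a ratio of missing to observed information of order at least $q^2+q^4/(1+K)$. We construct an exact scheme, based on the turning points of a zig-zag process, for which the ratio is $O(1/K)$. The constant depends only on a bound for the drift and on the sampling interval, so the result covers any number of parameters and discontinuous drifts. For schemes whose score uses $K$ point evaluations on average, the worst case ratio is at least $1/K$.

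*Keywords*: Data augmentation; EM algorithm; Exact algorithm; Fraction of missing information; Markov chain Monte Carlo methods; Zig-zag process

## 1. Introduction

Likelihood inference for a discretely observed diffusion is commonly treated as a missing data problem. We consider the scalar equation

$$\mathrm dX_s=\alpha(X_s)\,\mathrm ds+\mathrm dB_s, \tag{1}$$

observed without error at times $0,1,\dots,n$. We write $A$ for an antiderivative of $\alpha$, $p_\alpha(x,y)$ for the transition density over unit time, and $\mathcal B_a$ for the class of measurable drifts with $|\alpha|\le a$. A sampling interval $\Delta$ reduces to this case by Brownian scaling, which replaces $a$ by $a\sqrt\Delta$.

Since $p_\alpha$ is intractable, latent variables are added and an EM algorithm or a Gibbs sampler is run. The standard measure of the resulting slowdown is the ratio $\mathcal R$ of missing to observed information. In the worst parameter direction, the fraction $\mathcal R/(1+\mathcal R)$ gives the local convergence rate of EM (Dempster *et al.*, 1977) and, under a Gaussian approximation, that of the Gibbs sampler (Sahu and Roberts, 1999).

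Two kinds of latent variable dominate the literature. The first is the path between observations (Roberts and Stramer, 2001), used for nonparametric drift estimation by Papaspiliopoulos *et al.* (2012). It is either discretized or handled by Bernoulli factories (Gonçalves *et al.*, 2023). The second is the finite skeleton returned by the exact algorithm (EA). Beskos *et al.* (2006) showed that this gives a computable complete likelihood with no discretization error. Sermaidis *et al.* (2013) extended the method, showed that the skeleton augments more information than the path, and proposed extra Poisson points to reduce the excess. Pei *et al.* (2026) give recent Gibbs samplers of this type.

Other work avoids augmentation by solving partial differential equations numerically (Giordano and Wang, 2024). Exact simulation has also been extended to drifts with jumps (Papaspiliopoulos *et al.*, 2016; Dereudre *et al.*, 2017) and to multivariate models (Blanchet *et al.*, 2026). We know of no earlier exact finite dimensional augmentation for which $\mathcal R$ has been bounded uniformly over drift models.

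We obtain three results. In each, $K$ is the mean number of points used per observation.

(a) *Skeletons are inefficient in large models.* At a trigonometric polynomial drift, in the model with $q$ free harmonics, every Brownian bridge skeleton has $\mathcal R\ge c\{q^2+q^4/(1+K)\}$ in some direction when $q$ is large. Poisson skeletons attain this order (theorem 1).

(b) *A different exact augmentation is uniformly efficient.* It has $\mathcal R\le C/K$ in every submodel of $\mathcal B_a$, where $C$ depends only on $a$ (theorem 3). Its complete likelihood involves $A$ but neither $\alpha$ nor $\alpha'$.

(c) *The order $1/K$ is optimal.* At a trigonometric polynomial drift, any augmentation whose score is built from $K$ point evaluations has worst case $\mathcal R\ge1/K$. The worst case is infinite unless only values of $A$ enter the score (theorem 4).

These results concern information, and we do not prove finite sample mixing times. The constants in (b) have not been optimized and grow rapidly with $a$.

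Section 2 fixes the definitions and Section 3 gives the bound for skeletons. Section 4 derives a representation of the transition density, which Section 5 turns into an augmentation. Section 6 establishes optimality and Section 7 concludes. Auxiliary lemmas and proofs are in the appendices.

## 2. Exact augmentation and missing information

### 2.1. Missing information

An *augmentation* assigns to each drift $\alpha$ and each pair $(x,y)$ of consecutive observations a law $\mu_\alpha^{x,y}$ for a latent variable $U$. The latent space does not depend on $\alpha$, and different intervals are augmented independently. The complete likelihood is the density of $p_\alpha(x,y)\,\mathrm dy\,\mu_\alpha^{x,y}(\mathrm dU)$ with respect to a measure that is free of $\alpha$.

We average over $x$ with a probability density $\varpi$ satisfying

$$\varpi(x)\le e^{4a|x-z|}\varpi(z)\qquad\text{for all }x,z. \tag{2}$$

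For $2\pi$-periodic drifts we may instead take $\varpi$ periodic and integrate $x$ over one period. Condition (2) holds for the stationary density of any $\alpha\in\mathcal B_a$ that has one. Indeed, that density is proportional to $e^{2A(x)}$ on the line, and to $\int_0^{2\pi}e^{2A(x)-2A(x+r)}\mathrm dr$ on the circle.

With $H^2(\mu,\tilde\mu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\tilde\mu})^2$, define

$$H^2_{\rm obs}(\alpha,\tilde\alpha)=\int\varpi(x)\,H^2\{p_\alpha(x,\cdot),p_{\tilde\alpha}(x,\cdot)\}\,\mathrm dx,$$

$$H^2_{\rm mis}(\alpha,\tilde\alpha)=\iint\varpi(x)\,p_\alpha(x,y)\,H^2(\mu_\alpha^{x,y},\mu_{\tilde\alpha}^{x,y})\,\mathrm dy\,\mathrm dx.$$

Along a curve of drifts $\alpha_\varepsilon$ with $\alpha_0=\alpha$, put

$$I_{\rm obs}=\liminf_{\varepsilon\to0}\frac{4H^2_{\rm obs}(\alpha,\alpha_\varepsilon)}{\varepsilon^2},\qquad I_{\rm mis}=\liminf_{\varepsilon\to0}\frac{4H^2_{\rm mis}(\alpha,\alpha_\varepsilon)}{\varepsilon^2},\qquad \mathcal R=\frac{I_{\rm mis}}{I_{\rm obs}},$$

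where the ratio is defined if $0<I_{\rm obs}<\infty$. In regular cases $I_{\rm obs}$ and $I_{\rm mis}$ are the usual Fisher informations. For the curve $\alpha+\varepsilon f'$, which moves $A$ in the direction $f$, we write $I_{\rm obs}(f)$, $I_{\rm mis}(f)$ and $\mathcal R(f)$.

Unless indicated otherwise, $\mathbb E$ includes the average over $(x,y)$ with density $\varpi(x)p_\alpha(x,y)$. We write $\delta=|y-x|$, and $\mathcal N$ for the standard normal density. Positive constants $c$ and $C$ may change from line to line.

### 2.2. Skeletons

Suppose that $\alpha$ is continuously differentiable and $V=(\alpha^2+\alpha')/2$ is bounded. This is the class $\mathcal D_1$ of Beskos *et al.* (2006). Such drifts are bounded, since if $\alpha^2>2\sup V$ somewhere, the inequality $\alpha'\le2\sup V-\alpha^2$ makes $\alpha$ blow up at a finite point.

By lemma 1 and corollary 1 of that paper, the diffusion bridge law $\mathbb Q$ has density proportional to $\exp\{-\int_0^1V(X_s)\,\mathrm ds\}$ with respect to the Brownian bridge law $\mathbb W$, and

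$$p_\alpha(x,y)=\mathcal N(\delta)\,e^{A(y)-A(x)}\,\mathbb E_{\mathbb W}\exp\Big\{-\int_0^1V(X_s)\,\mathrm ds\Big\}. \tag{3}$$

*Definition 1.* A *skeleton* is a random finite set $S=\{(\psi_j,X_{\psi_j})\}$, with $0=\psi_0<\dots<\psi_{J+1}=1$, such that joining its points by independent Brownian bridges gives a path with law $\mathbb Q$. In a *skeleton augmentation*, a fixed function $S(U)$ of the latent variable is a skeleton under every drift in the model.

For example, fix $M\ge\sup V$, draw $X\sim\mathbb Q$, and let the times be a Poisson process with intensity $M-V(X_s)$. Relative to $\mathbb W$ and an independent unit rate Poisson process, the joint density is proportional to $\prod_{j=1}^J\{M-V(X_{\psi_j})\}$. This depends only on $S$, so $S$ is a skeleton. We call it the *Poisson skeleton of level $M$*. The choice $M=\sup V$ is the output of the EA1 algorithm, and larger levels correspond to the auxiliary Poisson sampling of Sermaidis *et al.* (2013).

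## 3. A lower bound for skeleton augmentations

Let $\alpha$ be a real trigonometric polynomial, such as the sine drift of Beskos *et al.* (2006), and let $\varpi$ be its stationary density on the circle. Consider the model $\{\alpha+f':f\in\mathcal T_q\}$ near $f=0$, where $\mathcal T_q$ consists of the real trigonometric polynomials of degree at most $q$ with mean zero.

*Theorem 1.* There are constants $c$, $C$ and $q_0$, depending only on $\alpha$, such that the following statements hold for $q\ge q_0$.

(a) Every skeleton augmentation with $\mathbb EJ=K<\infty$ at $\alpha$ satisfies
$$\sup_{0\ne f\in\mathcal T_q}\mathcal R(f)\ge c\Big(q^2+\frac{q^4}{1+K}\Big).$$

(b) The Poisson skeleton of any fixed level $M\ge\sup V+1$ has $|K-M|\le C$ and
$$\sup_{0\ne f\in\mathcal T_q}\mathcal R(f)\le C\Big(q^2+\frac{q^4}{1+K}\Big).$$

The times in part (a) may depend on the path and on the drift in any way. Whatever the design, the product of the size $1+K$ and the worst case ratio is at least $cq^4$. The theorem does not cover skeletons whose gaps are conditioned on minima or layers.

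The term $q^2$ comes from the path, and the second term comes from Brownian interpolation. The path score at frequency $q$ has variance about $q^2$. The Brownian bridges in the gaps account for all except $O(1+K)$ of this variance, although they carry no information about the drift. The conditional mean of the score given the skeleton therefore has the same sensitivity to the drift and far less noise.

## 4. A zig-zag representation of the transition density

In this section and the next, $\alpha\in\mathcal B_a$ is merely measurable, $\lambda=2a+1$, and constants depend only on $a$.

Let $Z$ start at $x$ and move with velocity $v\in\{-1,1\}$, which changes sign at rate $\lambda-v\alpha(Z)$. The initial velocity is uniform. This is a one-dimensional zig-zag process (Bierkens *et al.*, 2019). For an independent Brownian motion $W$, put

$$\tau_t=\max_{0\le s\le t}(W_s+\lambda s).$$

*Theorem 2.* For each $\alpha\in\mathcal B_a$ and each fixed $t>0$, $Z_{\tau_t}$ has the law of $X_t$ given $X_0=x$.

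Rescaled zig-zag processes are known to approach diffusions as the switching rate grows (Bierkens and Duncan, 2017), whereas theorem 2 is exact at a finite rate. It belongs to the classical family of random time formulae relating telegraph, wave and heat equations (Kac, 1974; Griego and Hersh, 1971). We prove it in the form that we need.

Let $\bar\Phi$ be the normal tail function. Differentiating $P(\tau_1>\ell)=\bar\Phi(\ell-\lambda)+e^{2\lambda\ell}\bar\Phi(\ell+\lambda)$ shows that $\tau_1$ has density $2e^{\lambda\ell}g(\ell)$, where

$$g(\ell)=e^{-\lambda^2/2}\mathcal N(\ell)\Big\{1-\lambda\frac{\bar\Phi(\ell+\lambda)}{\mathcal N(\ell+\lambda)}\Big\},\qquad\ell\ge0.$$

The ratio $\bar\Phi(z)/\mathcal N(z)=\int_0^\infty e^{-zs-s^2/2}\mathrm ds$ is decreasing, is smaller than $1/z$ and has bounded derivative for $z>0$. Hence

$$ce^{-\ell^2/2}\le g(\ell)\le Ce^{-\ell^2/2},\qquad|g'(\ell)|\le Ce^{\ell-\ell^2/2}. \tag{4}$$

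Suppose that $Z$ has initial velocity $v$, turns at $z_1,\dots,z_m$, and is at $y$ at time $\tau_1$. Put

$$z_0=x,\qquad z_{m+1}=y,\qquad v_j=(-1)^{j-1}v,\qquad\ell=\sum_{j=1}^{m+1}|z_j-z_{j-1}|.$$

The probability of travelling from $z_{j-1}$ to $z_j$ without turning is $\exp\{-\lambda|z_j-z_{j-1}|+A(z_j)-A(z_{j-1})\}$. These factors telescope, and theorem 2 gives

$$p_\alpha(x,y)=e^{A(y)-A(x)}\Big[g(\delta)+\sum_{v=\pm1}\sum_{m\ge1}\int g(\ell)\prod_{j=1}^m\{\lambda-v_j\alpha(z_j)\}\,\mathrm dz_1\cdots\mathrm dz_m\Big]. \tag{5}$$

The integral is over the set where $v_j(z_j-z_{j-1})>0$ for $1\le j\le m+1$. We use this version of the density throughout. Reversing a path preserves its length, its peaks and its troughs, so the square bracket is symmetric in $x$ and $y$.

### 4.1. A simultaneous estimator

We remove the product in equation (5) by a non-centring transformation (Papaspiliopoulos *et al.*, 2007), which replaces each turning point by an integrated switching rate. The last turning point is measured from whichever of its two neighbours is closer. This makes the range of the new variables independent of the drift.

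*Step 1*: draw $\xi=(v,m,u_1,\dots,u_m)$, where $v$ is uniform on $\{-1,1\}$, $P(m=j)=2^{-j}$ for $j\ge1$, and the $u_j$ are exponential with rate 2, all independently. Call this law $\nu$, and put $|u|=\sum_ju_j$.

*Step 2*: for $j=1,\dots,m$, set $b_j=z_{j-1}$, except that $b_m=\max(z_{m-1},y)$ if $v_m=1$ and $b_m=\min(z_{m-1},y)$ if $v_m=-1$. Let $z_j$ solve

$$\lambda v_j(z_j-b_j)-A(z_j)+A(b_j)=u_j. \tag{6}$$

*Step 3*: compute the length $\ell$ of the resulting path from $x$ to $y$, and return

$$\Lambda_\alpha(\xi)=g(\delta)+2e^{2|u|}g(\ell).$$

The left-hand side of equation (6) is monotone in $z_j$, with absolute slope between $\lambda/2$ and $3\lambda/2$, so the solution is unique. We treat evaluation of $A$ and solution of this scalar equation as elementary operations, as is customary for the Lamperti transformation and its inverse.

*Lemma 1.* For all $\alpha\in\mathcal B_a$, we have $p_\alpha(x,y)=e^{A(y)-A(x)}\mathbb E_\nu\Lambda_\alpha$ and

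$$g(\delta)\le\Lambda_\alpha\le\bar\Lambda:=g(\delta)+2e^{4\lambda^2+3\lambda\delta}\mathcal N(\delta)\le Ce^{3\lambda\delta}g(\delta). \tag{7}$$

Thus one draw of $\xi$ gives a positive, bounded and unbiased estimator of the transition density for all drifts in $\mathcal B_a$ simultaneously.

## 5. The zig-zag augmentation

We average $N$ copies of the estimator, as in pseudo-marginal methods (Andrieu and Roberts, 2009). The latent variable is $U=(\xi_1,\dots,\xi_N)$, and the complete likelihood with respect to $\mathrm dy\,\nu^{\otimes N}$ is

$$e^{A(y)-A(x)}\,\frac1N\sum_{i=1}^N\Lambda_\alpha(\xi_i). \tag{8}$$

By lemma 1 its marginal is exactly $p_\alpha(x,y)$.

To draw $U$ from its conditional law, choose an index uniformly. Generate that component by proposing from $\nu$ and accepting with probability $\Lambda_\alpha/\bar\Lambda$, and draw the other components from $\nu$. By expression (7), the mean number of proposals and the mean of the accepted $m$ are at most $Ce^{3\lambda\delta}$. Also $p_\alpha(x,y)\le Ce^{C\delta-\delta^2/2}$. After averaging over $y$, the scheme therefore needs at most $C$ proposals and has at most $2N+C$ turning points per observation.

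*Theorem 3.* For every $a$ there is a constant $C$ such that, for all $N\ge1$, all $\varpi$ satisfying condition (2) and all $\alpha,\tilde\alpha\in\mathcal B_a$ (periodic if $\varpi$ is), the zig-zag augmentation satisfies

$$H^2_{\rm mis}(\alpha,\tilde\alpha)\le\frac CN\,H^2_{\rm obs}(\alpha,\tilde\alpha).$$

In particular, $I_{\rm mis}\le CI_{\rm obs}/N$ along every curve in $\mathcal B_a$.

The theorem follows by comparing both sides with

$$\mathcal D(f)=\int\varpi(x)\int_{-1}^1\{f(x+r)-f(x)\}^2\,\mathrm dr\,\mathrm dx,\qquad f=\tilde A-A.$$

*Lemma 2.* In the setting of theorem 3, $H^2_{\rm obs}(\alpha,\tilde\alpha)\ge c\,\mathcal D(f)$.

*Lemma 3.* In the setting of theorem 3, $H^2_{\rm mis}(\alpha,\tilde\alpha)\le C\,\mathcal D(f)/N$.

The information distance for low frequency data is known to be controlled by a negative order norm of the drift (Nickl and Söhl, 2017). Lemma 3 shows that the latent variables can be made to share this property.

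Theorem 3 also bounds the effect of augmentation on a Metropolis–Hastings step. Let the $n$ transitions come from $\alpha$ in stationarity, and let $\mu$ and $\tilde\mu$ be the conditional laws of all the latent variables under $\alpha$ and under a fixed proposal $\tilde\alpha$. If $r$ is the Hastings ratio based on the true likelihood, the augmented step accepts with probability

$$\int\min(\mathrm d\mu,r\,\mathrm d\tilde\mu)\ge\min(1,r)\{1-H(\mu,\tilde\mu)\}.$$

Since $H^2$ is subadditive over products, the expected loss of acceptance probability is at most $\{CnH^2_{\rm obs}(\alpha,\tilde\alpha)/N\}^{1/2}$, whatever the number of parameters.

### 5.1. Example: threshold drift

Let $\alpha(x)=-\operatorname{sgn}(x-\theta)$, with $\theta$ unknown. This model is outside $\mathcal D_1$. A continuous record of length $T$ determines $\theta$ at the non-regular rate $1/T$ (Kutoyants, 2004).

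For the zig-zag augmentation, equation (6) is piecewise linear and $\sup|f|\le|\tilde\theta-\theta|$. Lemma 1 and inequality (14) in Appendix B then give $H^2_{\rm obs}\le C(\tilde\theta-\theta)^2$. The discrete data thus have finite information about $\theta$, and the latent variables add at most a proportion $C/N$ to it.

## 6. Comparison with other finite dimensional augmentations

A lower bound must reflect computability, since the empty augmentation has no missing information. We require that the complete score depends on the drift through finitely many points. Let $\alpha$ and $\varpi$ be as in Section 3, and let $s_f$ be the observed score in the direction $f$.

*Definition 2.* An augmentation is *$K$-point* at $\alpha$ if the following conditions hold for every real trigonometric polynomial $f$, including constants. For almost every $(x,y)$, the family $\mu^{x,y}_{\alpha+\varepsilon f'}$ is differentiable in quadratic mean at $\varepsilon=0$, with score $t_f$, and

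$$s_f+t_f=\sum_{j=1}^J\sum_{l=0}^{L}c_{jl}\,f^{(l)}(z_j). \tag{9}$$

Here $L$ is a fixed integer, the quantities $J$, $z_j$ and $c_{jl}$ are functions of $(x,y,U)$ that do not depend on $f$, and $\mathbb EJ\le K$.

The points and weights may depend on $\alpha$ arbitrarily. Poisson skeletons of fixed level $M>\sup V$ have this form with $L=2$. The zig-zag augmentation with $a>\sup|\alpha|$ has it with $L=0$ and $K=2N+C$ (Appendix B.6).

*Theorem 4.* Let $\alpha$ be a real trigonometric polynomial. Every $K$-point augmentation at $\alpha$ satisfies

$$\sup_f\mathcal R(f)\ge1/K,$$

where the supremum is over non-constant real trigonometric polynomials. The supremum is infinite unless, after points that coincide modulo $2\pi$ have been merged, expression (9) almost surely contains no derivative of $f$.

By theorems 3 and 4, the smallest worst case ratio among $K$-point augmentations lies between $1/K$ and $C/K$ for all sufficiently large $K$. The lower bound corresponds to a complete information $1+1/K$ times the observed information. This factor is familiar from the method of simulated moments (McFadden, 1989).

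## 7. Conclusions

Within the skeleton framework of Beskos *et al.* (2006), raising the Poisson level already achieves the best order of missing information in the periodic models, and that order deteriorates polynomially with the number of harmonics. Exactness itself does not force this deterioration. Imputing zig-zag turning points gives a bound that is free of the dimension and smoothness of the model, and has the optimal order in the number of points.

The construction uses one space dimension, a known diffusion coefficient and a bounded drift. We have not treated unbounded drifts or unknown diffusion coefficients. The reference law $\nu$ was chosen to keep the proofs short and would need tuning in practice, so we make no claim about running times in small models.

## Appendix A: Background material

### A.1. An oscillatory integral of the Brownian bridge

*Lemma 4.* Let $\omega$ be a Brownian bridge from $b$ to $b+z$ in time $h$, and put $G=k^2\int_0^he^{\mathrm ik\omega_s}\mathrm ds$ for $k>0$.

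(a) $|\mathbb EG|\le8$, and $\mathbb EG-2e^{\mathrm ikb}-2e^{\mathrm ik(b+z)}\to0$ as $k\to\infty$.

(b) $\big|\,\mathbb E|G-\mathbb EG|^2-4k^2h\,\big|\le C(1+z^2/h)$, with $C$ an absolute constant.

*Proof.* Put $T=k^2h$ and $\rho(s)=\exp\{-s(T-s)/(2T)\}$. The Gaussian characteristic function gives

$$\mathbb EG=e^{\mathrm ikb}\int_0^Te^{\mathrm ikzs/T}\rho(s)\,\mathrm ds,\qquad\mathbb E|G|^2=2\int_0^T(T-s)\cos(kzs/T)\,\rho(s)\,\mathrm ds.$$

The function $\rho$ is symmetric about $T/2$ and is at most $e^{-s/4}$ on $[0,T/2]$. This gives the bound in (a). The limit follows by dominated convergence on each half of the interval.

With the cosine replaced by 1, the second expression equals $2T\int_0^{T/2}\rho$. On $[0,T/2]$ we have $0\le\rho(s)-e^{-s/2}\le s^2e^{-s/4}/(2T)$, so this is $4T+O(1)$.

On $[0,T/2]$, the inequality $1-\cos w\le w^2/2$ bounds the effect of the cosine by $Ck^2z^2/T=Cz^2/h$. On $[T/2,T]$ its effect is at most $4\int_0^\infty se^{-s/4}\mathrm ds$. Together with (a), this proves (b). ∎

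### A.2. The energy of a skeleton

Define $\mathcal E(S)=\sum_j(X_{\psi_j}-X_{\psi_{j-1}})^2/(\psi_j-\psi_{j-1})$.

*Lemma 5.* If $S$ and $S^*$ are skeletons for the same path law, and $S$ has $J$ interior points, then $\mathbb E\,\mathcal E(S)\le\mathbb E\,\mathcal E(S^*)+\mathbb EJ+1$.

*Proof.* Divide $[0,1]$ into $n$ equal intervals $I_i$, and let $\Gamma_n=n\sum_i(X_{i/n}-X_{(i-1)/n})^2$. Let $\mathcal E_n(S)$ be the same sum for the linear interpolant of $S$. Then $\mathcal E_n(S)\le\mathcal E(S)$ and $\mathcal E_n(S)\to\mathcal E(S)$. With $O_j=(\psi_{j-1},\psi_j)$, the Brownian bridge covariance gives

$$\mathbb E(\Gamma_n\mid S)-n=\mathcal E_n(S)-\sum_j\sum_i\frac{n|I_i\cap O_j|^2}{|O_j|}.$$

The double sum lies in $[0,J+1]$, because $n|I_i\cap O_j|\le1$. Applying the identity to both skeletons gives

$$\mathbb E\,\mathcal E_n(S)-\mathbb EJ-1\le\mathbb E\Gamma_n-n\le\mathbb E\,\mathcal E(S^*).$$

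Fatou's lemma completes the proof. ∎

## Appendix B: Proofs of main results

### B.1. Proof of theorem 1

The derivative of $V$ in the direction $f$ is $\dot V_f=\alpha f'+f''/2$. By equation (3), the observed score and the score of the bridge are

$$s_f=f(y)-f(x)-\mathbb E_{\mathbb Q}\int_0^1\dot V_f(X_s)\,\mathrm ds,\qquad\sigma_f=\mathbb E_{\mathbb Q}\int_0^1\dot V_f(X_s)\,\mathrm ds-\int_0^1\dot V_f(X_s)\,\mathrm ds.$$

Both log-densities have uniformly bounded first and second derivatives in $\varepsilon$ near 0. In particular $I_{\rm obs}(f)=\mathbb Es_f^2$.

*Step 1: a score for the latent variable.* Generate $X$ from $S(U)$ by Brownian interpolation. We claim that, if $I_{\rm mis}(f)<\infty$, there is a function $t_f(x,y,U)$ with

$$\mathbb Et_f^2\le I_{\rm mis}(f),\qquad\mathbb E(t_f\mid X)=\sigma_f. \tag{10}$$

Take a sequence $\varepsilon\to0$ that attains the lower limit defining $I_{\rm mis}(f)$. Let $w_\varepsilon$ be the density of $(x,y,U)$, with respect to a common dominating measure, when $(x,y)$ has its law under $\alpha$ and $U\sim\mu^{x,y}_{\alpha+\varepsilon f'}$.

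The functions $D_\varepsilon=2(\sqrt{w_\varepsilon}-\sqrt{w_0})/\varepsilon$ are bounded in $L^2$. A subsequence therefore converges weakly to some $D$ with $\|D\|_2^2\le I_{\rm mis}(f)$. Set $t_f=D/\sqrt{w_0}$ where $w_0>0$. Since

$$(w_\varepsilon-w_0)/\varepsilon=D_\varepsilon\sqrt{w_0}+\varepsilon D_\varepsilon^2/4$$

and the interpolation does not depend on $\varepsilon$, the difference quotients of the mean of any bounded $\chi(X)$ converge to $\mathbb E(\chi t_f)$. They also converge to $\mathbb E(\chi\sigma_f)$. This proves expression (10).

*Step 2: comparison of two skeletons.* Put $Y_k=k^2\int_0^1e^{\mathrm ikX_s}\mathrm ds$ and $Y_k^\circ=Y_k-\mathbb E(Y_k\mid x,y)$. For any skeleton, the law of total variance and lemma 4(b), summed over the gaps, give

$$\mathbb E|Y_k^\circ|^2=\mathbb E|\mathbb E(Y_k^\circ\mid S)|^2+4k^2+O\{1+\mathbb EJ+\mathbb E\,\mathcal E(S)\}. \tag{11}$$

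Let $S^*$ be the Poisson skeleton of level $\sup V+1$, with $J^*$ interior points. Its law has a density bounded by $C$ with respect to that of a Brownian bridge sampled at independent Poisson times of rate $\sup V-\inf V+1$. Under the latter law the mean energy given the times is $\delta^2+J^*$. Hence $\mathbb E\,\mathcal E(S^*)\le C$ and $\mathbb E\{(J^*)^2\mid x,y\}\le C$.

By lemma 4(a), $|\mathbb E(Y_k\mid S^*)|\le8(J^*+1)$. Applying equation (11) to $S^*$, we obtain

$$|\mathbb E(Y_k\mid x,y)|\le C,\qquad\mathbb E|Y_k^\circ|^2=4k^2+O(1). \tag{12}$$

Now apply equation (11) to the given skeleton $S$. By expression (12) and lemma 5,

$$\mathbb E|\mathbb E(Y_k^\circ\mid S)|^2\le C(1+K).$$

*Step 3: proof of part (a).* We may assume that $I_{\rm mis}$ is finite for both $\cos kx$ and $\sin kx$. Let $s_k$, $\sigma_k$ and $t_k$ be the complex combinations of the corresponding scores for $f(x)=e^{\mathrm ikx}$. Write $\alpha(x)=\sum_j\hat\alpha_je^{\mathrm ijx}$. For $k>2\deg\alpha$,

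$$-\int_0^1\dot V_f(X_s)\,\mathrm ds=\frac{Y_k}2-\sum_j\frac{\mathrm ik\hat\alpha_j}{(k+j)^2}\,Y_{k+j}. \tag{13}$$

By expression (12), the last sum has conditional mean $O(1/k)$ given $(x,y)$, and $L^2$-norm $O(1)$. Thus, for large $k$,

$$|s_k|\le C,\qquad\|\sigma_k\|_2\ge k/2,\qquad\|\mathbb E(\sigma_k\mid S)\|_2^2\le C(1+K).$$

Expression (10) gives $\|t_k\|_2\ge\|\sigma_k\|_2$. Since the law of $X$ given $(x,y,U)$ depends only on $S$, it also gives

$$\|\sigma_k\|_2^2=\mathbb E(t_k\bar\sigma_k)=\mathbb E\{t_k\,\mathbb E(\bar\sigma_k\mid S)\}\le C(1+K)^{1/2}\|t_k\|_2.$$

Take $k=q$. The missing informations for $\cos qx$ and $\sin qx$ sum to at least $c\{q^2+q^4/(1+K)\}$. Each observed information is at most $C$, and is positive by lemma 2. Part (a) follows.

*Step 4: proof of part (b).* Here $K=\mathbb E\int_0^1\{M-V(X_s)\}\,\mathrm ds$, so $|K-M|\le C$ and $M-\sup V\ge c(1+K)$. The skeleton has the same information as the path together with the Poisson times. Hence

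$$I_{\rm mis}(f)=\mathbb E\sigma_f^2+\mathbb E\int_0^1\frac{\dot V_f(X_s)^2}{M-V(X_s)}\,\mathrm ds.$$

By Itô's formula $s_f+\sigma_f=\int_0^1f'(X_s)\,\mathrm dB_s$, and the two terms on the left are orthogonal. Therefore $\mathbb E\sigma_f^2\le\int\varpi f'^2$. The density $\varpi$ is bounded above and below, so Parseval's identity gives

$$I_{\rm mis}(f)\le C\{q^2+q^4/(1+K)\}\int_0^{2\pi}f^2.$$

Finally, $\int_{-1}^1|e^{\mathrm ikr}-1|^2\mathrm dr\ge c$ for all integers $k\ne0$. Lemma 2 and Parseval's identity thus give $I_{\rm obs}(f)\ge c\,\mathcal D(f)\ge c\int_0^{2\pi}f^2$. ∎

### B.2. Proof of theorem 2

Let $\phi$ be bounded and continuous, let $\beta>0$, and put $\gamma=\beta(\beta+2\lambda)/2$. Let $F_\pm(x)$ be the mean of $\int_0^\infty e^{-\beta\ell}\phi(Z_\ell)\,\mathrm d\ell$ when $Z$ starts at $x$ with velocity $\pm1$. Conditioning on the first turn gives

$$F_+(x)=\int_x^\infty\exp\Big\{-\int_x^z(\beta+\lambda-\alpha)\Big\}\big[\phi(z)+\{\lambda-\alpha(z)\}F_-(z)\big]\,\mathrm dz,$$

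and similarly for $F_-$. Both functions are therefore bounded and Lipschitz, and almost everywhere

$$\pm F_\pm'=\beta F_\pm+(\lambda\mp\alpha)(F_\pm-F_\mp)-\phi.$$

With $F=(F_++F_-)/2$ and $G=(F_+-F_-)/2$, these equations become

$$F'=(\beta+2\lambda)G,\qquad G'=\beta F-2\alpha G-\phi.$$

Thus $F'$ is bounded and Lipschitz, and $F''/2+\alpha F'=\gamma F-\gamma\phi/\beta$ almost everywhere. Itô's formula holds for functions with a Lipschitz derivative, by the Itô–Tanaka and occupation time formulae. Applied to $e^{-\gamma t}F(X_t)$, it gives

$$\beta F(x)=\gamma\int_0^\infty e^{-\gamma t}\,\mathbb E_x\phi(X_t)\,\mathrm dt.$$

At an independent exponential time of rate $\gamma$, the running maximum $\tau$ is exponential with rate $(\lambda^2+2\gamma)^{1/2}-\lambda=\beta$. Hence also

$$\beta F(x)=\gamma\int_0^\infty e^{-\gamma t}\,\mathbb E_x\phi(Z_{\tau_t})\,\mathrm dt.$$

Both expectations are continuous in $t$, and $\gamma$ ranges over $(0,\infty)$. Uniqueness of Laplace transforms completes the proof. ∎

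### B.3. Proof of lemma 1

The constraints in equation (5) are equivalent to $v_j(z_j-b_j)>0$ for $1\le j\le m$. Given the earlier points, equation (6) is a bi-Lipschitz map from this half-line onto $(0,\infty)$, with absolute derivative $\lambda-v_j\alpha(z_j)$. Successive substitutions turn the integral in equation (5) into $\int_{(0,\infty)^m}g(\ell)\,\mathrm du$. Since $\nu$ has density $e^{-2|u|}/2$, the identity follows.

The slope bounds for equation (6) give $|u|\le3\lambda\ell/2$, and clearly $\ell\ge\delta$. We shall use repeatedly the elementary inequality

$$e^{bs-s^2/2}\le e^{b^2/2}\,e^{br-r^2/2}\qquad(s\ge r\ge0,\ b\ge0). \tag{$*$}$$

With $b=3\lambda$, $s=\ell$ and $r=\delta$, it gives expression (7). ∎

### B.4. Proof of lemma 2

For $\delta\le1$, lemma 1 places both $p_\alpha(x,y)$ and $p_{\tilde\alpha}(x,y)$ in an interval $[c,C]$. By the symmetry of the bracket in equation (5),

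$$2\{f(y)-f(x)\}=\log\frac{p_{\tilde\alpha}(x,y)}{p_\alpha(x,y)}-\log\frac{p_{\tilde\alpha}(y,x)}{p_\alpha(y,x)}.$$

Writing $h=(\sqrt{p_{\tilde\alpha}}-\sqrt{p_\alpha})^2$, we deduce that $\{f(y)-f(x)\}^2\le C\{h(x,y)+h(y,x)\}$ for $\delta\le1$. Multiply by $\varpi(x)$ and integrate, using $\varpi(x)\le e^{4a}\varpi(y)$ in the second term.

In the periodic case, here and in Appendix B.5, the integrands are invariant under a simultaneous shift of all positions by $2\pi$. The restriction to one period can therefore be placed on any one of the positions. ∎

### B.5. Proof of lemma 3

Fix $x$, $y$ and $\xi$, and mark quantities computed from $\tilde\alpha$ with a tilde.

*Step 1: displacement of the turning points.* Put $G_j(z)=\lambda v_jz-\tilde A(z)$. Equation (6) for the two drifts gives

$$G_j(\tilde z_j)-G_j(z_j)=G_j(\tilde b_j)-G_j(b_j)+f(z_j)-f(b_j).$$

The function $G_j$ is monotone with absolute slope in $[\lambda/2,3\lambda/2]$, and $|\tilde b_j-b_j|\le|\tilde z_{j-1}-z_{j-1}|$. Since $\lambda\ge1$,

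$$|\tilde z_j-z_j|\le3|\tilde z_{j-1}-z_{j-1}|+2|f(z_j)-f(b_j)|.$$

Each $b_j$ is a neighbour of $z_j$ on the path. Summing the recursion therefore gives

$$|\tilde\ell-\ell|\le2\sum_{j=1}^m|\tilde z_j-z_j|\le2\cdot3^m\sum_{j=1}^{m+1}|f(z_j)-f(z_{j-1})|.$$

*Step 2: change in the weight.* The last two runs have total length $2|z_m-b_m|+|z_{m-1}-y|$. By the triangle inequality,

$$\ell\le\delta+2\sum_{j=1}^m|z_j-b_j|\le\delta+4|u|/\lambda.$$

Let $\ell_*=\min(\ell,\tilde\ell)$. Then $\delta\le\ell_*$ and $|u|\le3\lambda\ell_*/2$, so $\ell\le7\ell_*$. Put $\eta=54\lambda$. Expression (4), the mean value theorem and two uses of $(*)$ give

$$|\tilde\Lambda-\Lambda|\le Ce^{(3\lambda+1+7\eta)\ell_*-\ell_*^2/2}\,e^{-\eta\ell}\,|\tilde\ell-\ell|\le Ce^{C\delta}g(\delta)\,e^{-\eta\ell}\,|\tilde\ell-\ell|.$$

Under $\nu$, the joint density of $(v,m,z_1,\dots,z_m)$ is at most $(3\lambda/2)^m$. By step 1 and the Cauchy–Schwarz inequality,

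$$\frac{\mathbb E_\nu(\tilde\Lambda-\Lambda)^2}{g(\delta)^2}\le Ce^{C\delta}\sum_{m\ge1}(m+1)\Big(\frac{27\lambda}2\Big)^m\sum_{j=1}^{m+1}\int_{\mathbf R^m}e^{-2\eta\ell}\{f(z_j)-f(z_{j-1})\}^2\,\mathrm dz_1\cdots\mathrm dz_m. \tag{14}$$

For bounded $f$ the right-hand side is at most $Ce^{C\delta}\sup f^2$, since $\int_{\mathbf R^m}e^{-2\eta\ell}\,\mathrm dz\le\eta^{-m}$.

*Step 3: averaging.* Let $w=\Lambda/\mathbb E_\nu\Lambda$. By expression (7), both $w$ and $\tilde w$ lie between $ce^{-3\lambda\delta}$ and $Ce^{3\lambda\delta}$, and

$$|\tilde w-w|\le\{|\tilde\Lambda-\Lambda|+\tilde w\,\mathbb E_\nu|\tilde\Lambda-\Lambda|\}/g(\delta).$$

The law $\mu_\alpha^{x,y}$ has density $N^{-1}\sum_iw(\xi_i)$ with respect to $\nu^{\otimes N}$. Since $\mathbb E_\nu(\tilde w-w)=0$,

$$H^2(\mu_\alpha^{x,y},\mu_{\tilde\alpha}^{x,y})\le\frac{Ce^{3\lambda\delta}}N\,\mathbb E_\nu(\tilde w-w)^2\le\frac{Ce^{C\delta}}N\,\frac{\mathbb E_\nu(\tilde\Lambda-\Lambda)^2}{g(\delta)^2}.$$

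*Step 4: integration over the data.* Insert inequality (14), multiply by $\varpi(x)p_\alpha(x,y)$, and integrate over $x=z_0$ and $y=z_{m+1}$. The Gaussian decay of $p_\alpha$ gives $p_\alpha(x,y)e^{C\delta}\le C$. Condition (2) gives $\varpi(z_0)e^{-2\eta\ell}\le\varpi(z_{j-1})e^{-\eta\ell}$.

In the $j$th term, use $z_{j-1}$ and the $m+1$ increments as variables. Each increment other than $z_j-z_{j-1}$ contributes a factor $2/\eta$. As $27\lambda/\eta=1/2$,

$$H^2_{\rm mis}\le\frac CN\sum_{m\ge1}(m+1)^22^{-m}\iint\varpi(z)\,e^{-\eta|r|}\{f(z+r)-f(z)\}^2\,\mathrm dr\,\mathrm dz.$$

For $k-1<|r|\le k$, split the increment of $f$ into $k$ increments over equal subintervals. The Cauchy–Schwarz inequality, condition (2) and the substitution $r'=r/k$ bound this part of the double integral by $k^3e^{4ak-\eta(k-1)}\mathcal D(f)$. These bounds are summable because $\eta>4a$. This proves lemma 3 and, with lemma 2, theorem 3. ∎

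### B.6. The zig-zag augmentation is $K$-point

Let $\alpha$ and $f$ be trigonometric polynomials with $\sup|\alpha|<a$, and let $x\ne y$. Then $z_{m-1}\ne y$ almost surely under $\nu$. Applying the implicit function theorem successively to equation (6) shows that each $z_j$ is differentiable in $\varepsilon$ at 0. Its derivative is a linear combination of $f(x),f(y),f(z_1),\dots,f(z_j)$, with coefficients free of $f$.

The logarithmic derivative of expression (8) therefore has the form (9) with $L=0$. Steps 1 and 2 of Appendix B.5 dominate the difference quotients of $\Lambda$ by a function in $L^2(\nu)$. Since $\Lambda\ge g(\delta)$, dominated convergence gives differentiability in quadratic mean. The mean number of points was bounded in Section 5. ∎

### B.7. Proof of theorem 4

We use the notation of Appendix B.1, with $t_f$ now the score in definition 2. By lemma 4(a) and dominated convergence,

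$$\mathbb E(Y_k\mid x,y)=2e^{\mathrm ikx}+2e^{\mathrm iky}+4\,\mathbb E\Big(\sum_{j=1}^{J^*}e^{\mathrm ikX_{\psi_j}}\,\Big|\,x,y\Big)+o(1),$$

where the sum runs over the interior points of $S^*$. The last expectation is the Fourier transform of a finite absolutely continuous measure, so it tends to 0. Equation (13) now shows that $s_k-2e^{\mathrm iky}\to0$ boundedly, and hence in $L^2$.

Suppose that $\rho=\sup_f\mathcal R(f)$ is finite. Fatou's lemma gives $\mathbb Et_f^2\le I_{\rm mis}(f)$, so $\mathbb E|t_k|^2\le\rho\,\mathbb E|s_k|^2\to4\rho$. Put $T_k=s_k+t_k-2e^{\mathrm iky}$. Since $\mathbb E(t_k\mid x,y)=0$,

$$\limsup_{k\to\infty}\mathbb E|T_k|^2\le4\rho,\qquad\mathbb E(T_ke^{-\mathrm iky})\to0. \tag{15}$$

After merging points, expression (9) gives

$$T_k=\{P_0(k)-2\}e^{\mathrm iky}+\sum_{j=1}^{J'}P_j(k)e^{\mathrm ikz_j}.$$

Here $J'\le J$, the points $y,z_1,\dots,z_{J'}$ are distinct modulo $2\pi$, and the $P_j$ are random polynomials. Non-constant terms of the $P_j$ correspond to derivatives of $f$.

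We now average over frequencies, as in Wiener's lemma on the atoms of a measure. For an integer $D\ge0$, the quantity $n^{-2D-1}\sum_{k=1}^nk^{2D}e^{\mathrm ikz}$ tends to $1/(2D+1)$ if $z\in2\pi\mathbf Z$, and to 0 otherwise. Taking $D$ to be the largest degree of the $P_j$, we see that $n^{-1}\sum_{k\le n}|T_k|^2\to\infty$ whenever $D\ge1$. By Fatou's lemma and expression (15), all the $P_j$ are almost surely constants. This is the second assertion of the theorem.

The constants $P_j$ are real. The same argument with $D=0$ gives

$$\mathbb E\sum_{j=1}^{J'}P_j^2\le4\rho.$$

The averages $n^{-1}\sum_{k\le n}T_ke^{-\mathrm iky}$ converge almost surely to $P_0-2$ and are bounded in $L^2$. Expression (15) therefore implies $\mathbb EP_0=2$. For $f=1$ the drift is unchanged and the score vanishes, so $P_0+\sum_{j=1}^{J'}P_j=0$. By the Cauchy–Schwarz inequality,

$$4=\Big(\mathbb E\sum_{j=1}^{J'}P_j\Big)^2\le\mathbb EJ'\;\mathbb E\sum_{j=1}^{J'}P_j^2\le4K\rho.$$

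Hence $\rho\ge1/K$. ∎
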